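\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\sinit}{s_{\mathrm{init}}}
\newcommand{\Tmax}{T_{\max}}
\newcommand{\grid}{\mathcal{G}_b}
\newcommand{\Base}{\textnormal{\textsc{Base}}}
\newcommand{\ch}{\widetilde{C}}
\newcommand{\err}{\mathcal{N}}

\title{Goal-Oriented Reinforcement Learning under Drift:\\
Minimax Regret for Every Distribution of Hitting Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
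Known dynamic regret bounds for the non-stationary stochastic shortest path problem grow with the largest hitting time and the largest optimal cost of any episode, so one slow episode can make them vacuous. \citet{CL22} asked whether averages can replace these maxima. We determine the minimax regret for \emph{every} empirical distribution of hitting times, up to logarithmic factors and with no neglected terms. One algorithm attains it without knowing the distribution or the amount of change. For hitting times of mean $h$ the rate is $(B^2Nh(\Delta_c+B\Delta_P))^{1/3}K^{2/3}$, where $B$ bounds the optimal cost, $N$ counts state-action pairs, $\Delta_c$ and $\Delta_P$ are the variations of costs and transitions, and $K$ counts episodes. The mean is the weakest moment that gives $K^{2/3}$: if only a moment of order $p<1$ is bounded, the rate is $K^{(p+1)/(2p+1)}$. Substituting the mean for the maximum in the bound of Chen and Luo gives a false statement, because cost drift becomes harder by a factor $B^{1/3}$. Finally, the optimal costs can be averaged too. They enter through their second moment for cost drift and their third moment for transition drift, and no lower moments suffice.
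\end{abstract}

\section{Introduction}

In a Stochastic Shortest Path (SSP) problem, a learner repeatedly travels to a goal state in an unknown environment and tries to pay as little as possible on the way. When costs and transitions change between episodes, it is judged by its dynamic regret, which compares each episode with that episode's optimal policy. \citet{CL22} introduced this problem and showed that the minimax rate is
\begin{equation}\label{eq:CL}
\big(B_\star N\,T_\star(\Delta_c+B_\star^2\Delta_P)\big)^{1/3}K^{2/3}.
\end{equation}
Here $N$ is the number of state-action pairs, and $B_\star$ and $T_\star$ are the largest optimal cost and the largest optimal hitting time over all $K$ episodes.

Unlike the horizon of a finite-horizon problem, the hitting time moves with the environment, and it moves discontinuously. An arbitrarily small change can make a very long route optimal. If this happens in one episode, with a route of length $K$, then \eqref{eq:CL} is linear in $K$. Chen and Luo close their paper by asking for bounds in which the maxima are replaced by suitable averages. We settle this question, and the more general one of how regret depends on the whole distribution of hitting times.

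\begin{itemize}[leftmargin=*]
\item Let $B$ bound the optimal costs, let $\Delta$ bound $\Delta_c+B\Delta_P$, and let $\tau_m$ bound the $m$-th largest hitting time. In Section~\ref{sec:lb} we prove a regret lower bound of order
\begin{equation}\label{eq:rate}
B\sqrt{NK}+B\max_m\min\Big\{m,\Big(\frac{NK\Delta\, m\tau_m}{B}\Big)^{1/3}\Big\}+BN\max_m\min\Big\{m,1+\frac{\Delta\tau_m}{B}\Big\}.
\end{equation}
In Section~\ref{sec:opt} we match all three terms, up to logarithmic factors, with an algorithm that knows neither $\Delta$ nor the $\tau_m$.

\item The formula has a phase transition at the first moment (Corollary~\ref{cor:moments}). A bounded mean hitting time gives the usual $K^{2/3}$ rate. A bounded moment of order $p<1$ gives $K^{(p+1)/(2p+1)}$, so every exponent between $2/3$ and $1$ occurs.

\item The most natural answer to the question is wrong: \eqref{eq:CL} fails if $T_\star$ is replaced by the mean hitting time (Theorem~\ref{thm:cost}). The ratio $B^2$ between the weights of $\Delta_P$ and $\Delta_c$ in \eqref{eq:CL} becomes $B$.

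\item In Section~\ref{sec:avg} we also average the per-episode optimal costs $B_k$. With bars denoting means over episodes, the leading term becomes $\big(N\,\overline T\,(\overline{B^2}\Delta_c+\overline{B^3}\Delta_P)\big)^{1/3}K^{2/3}$. None of the three moments can be lowered.
\end{itemize}

Our bounds are on expected regret, and \eqref{eq:rate} is for the combined budget $\Delta$. When all hitting times are comparable and cost drift dominates, the tuned bound \eqref{eq:CL} remains smaller, by a factor of at most $B^{1/3}$.

\paragraph{Techniques}
The lower bound hides the slow episodes in rare, short windows. The rarer they are, the longer their routes may be, and the less variation it takes to make such a route attractive. The learner must therefore watch for large, brief changes as well as small, lasting ones.

Our algorithm does this with an auction in place of a restart schedule. Fresh learners are launched at random, and each promises a cost per episode slightly below the best current promise. The lowest bidder plays until it breaks its promise. The analysis needs only an upper bound on the achievable cost in each interval, so the optimal value may fall arbitrarily far in a slow episode.

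Large changes contribute at leading order, so the start-up cost of a fresh learner does too. The best stationary SSP bounds that we know have start-up cost $BSN$, where $S$ is the number of states \citep{Tar21,Che21,Xu26}, and this would lose a factor $S^{1/3}$. We give a drift-tolerant learner with start-up cost $\tO(BN)$, analyzed by chaining along its increasing sequence of value estimates.

\paragraph{Related Work}
The closest work is \citet{CL22}. We borrow from it the per-step penalty on long routes, and the use of a second algorithm to finish abandoned episodes, which builds on the terminal costs of \citet{Coh21}. \citet{Zha22} study dynamic regret for SSP with known, fixed transitions and full information. For non-stationary bandits and finite-horizon problems see \citet{Bes14,Mao21,WL21,Ger26}.

Several other ingredients have precedents. Hiding a change in an unexplored window goes back to \citet{GM11}. Random launches at many scales appear in \citet{Aue19} and \citet{WL21}. Doubling an exploration rate when observed credit crosses a threshold was used by \citet{Zha26} for switching bandits. Auctions for control appear in \citet{Bau99} and \citet{Oes23}. Our base learner uses the inverse-count bonus and the quasi-optimism of \citet{LO25}. It also uses disjoint doubling batches and a joint union bound, as \citet{Zha24} do to remove the start-up cost in layered finite-horizon problems.

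\section{Preliminaries}

There is a set of $S$ states containing $\sinit$, a separate goal $g$, and a nonempty finite set of actions at each state. The number of state-action pairs is $N$, so $N=SA$ when every state has $A$ actions. As in \citet{CL22}, lower bounds are stated in terms of this total.

Unknown models $(c_k,P_k)$, $k\in[K]$, are fixed in advance. Episode $k$ starts at $\sinit$ and ends at $g$. During it, action $a$ at state $s$ incurs an observed cost in $[0,1]$ with mean $c_k(s,a)$ and leads to a state drawn from $P_{k,s,a}$.

\paragraph{Learning Objective}
A policy maps states to actions. It is proper if it reaches $g$ almost surely from every state. Its expected cost and hitting time from $s$ in model $k$ are $V_k^\pi(s)$ and $T_k^\pi(s)$. We assume that each model has a proper policy, and fix one, $\pi_k^\star$, that is optimal among proper policies at every state. Its value is $V_k^\star$. The dynamic regret $R_K$ is the learner's total cost minus $\sum_kV_k^\star(\sinit)$, and is infinite if some episode never ends. Define
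\[
T_k=T_k^{\pi^\star_k}(\sinit),\qquad H_k=\max_sT_k^{\pi_k^\star}(s),\qquad B_k=\max\{1,\max_sV_k^\star(s)\},
\]
\[
\Delta_c=\sum_{k<K}\|c_{k+1}-c_k\|_\infty,\qquad \Delta_P=\sum_{k<K}\max_{s,a}\|P_{k+1,s,a}-P_{k,s,a}\|_1 .
\]
The learner knows $K$, a bound $B\ge\max_kB_k$, and a bound $\Tmax\ge\max_kH_k$. The last may be very crude, since it enters our regret bounds only through its logarithm. We write $\Delta$ for any upper bound on $\Delta_c+B\Delta_P$. Our algorithms are not given one.

\paragraph{Other Notations}
For $x\in\mathbb R^K$, let $x_{(m)}$ be its $m$-th largest entry and $\overline{x^p}=\frac1K\sum_kx_k^p$. The two functionals in \eqref{eq:rate} are
\[
\mu(x)=\max_{m\in[K]}\min\Big\{m,\Big(\frac{NK\Delta\,m\,x_{(m)}}{B}\Big)^{1/3}\Big\},\qquad
\nu(x)=\max_{m\in[K]}\min\Big\{m,1+\frac{\Delta x_{(m)}}B\Big\}.
\]
For nonnegative $x$ we have $m\,x_{(m)}\le K\overline x$, and hence
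\begin{equation}\label{eq:means}
B\mu(x)\le(B^2N\Delta\overline x)^{1/3}K^{2/3},\qquad \nu(x)\le1+\sqrt{\Delta K\overline x/B}.
\end{equation}
We write $Pf$ and $\Var(P,f)$ for the mean and variance of $f$ under $P$. Value functions vanish at $g$. Let
\[
J=\lceil\log_2(32K\Tmax)\rceil,\qquad \iota=C_0\lceil\log_2(32NK\Tmax)\rceil,
\]
where $C_0$ is a large absolute integer. The notation $\tO$ hides powers of $\iota$.

\section{Lower Bound}\label{sec:lb}

Our lower bounds hold even for learners that know all the parameters in their statements.

\begin{theorem}\label{thm:lb}
Let $B\ge1$, $N\ge4$, $\Delta\ge4$, $K\ge1$ and $\tau\in[2B,\infty)^K$. For every learner there is an instance with $B_k\le B$ for all $k$, $\Delta_c=0$, $B\Delta_P\le\Delta$, and $H_{(m)}\le\tau_{(m)}$ for all $m$, on which
\[
\E[R_K]=\Omega\big(B\sqrt{NK}+B\mu(\tau)+BN\nu(\tau)\big).
\]
\end{theorem}

The first term is the stationary rate. The second is the price of not knowing when the $m$ slowest episodes occur. The third arises when hitting times are so long that the way to the goal can be hidden anew in each of these episodes.

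The second mechanism also works with costs alone.

\begin{theorem}\label{thm:cost}
Let $B\ge1$, $N\ge4$, $h\ge2B$ and $\Delta>0$. For all large $K$ and every learner there is an instance with at most $N$ pairs, $B_k\le B$, $\overline H\le h$, $\Delta_P=0$ and $\Delta_c\le\Delta$, on which
$\E[R_K]=\Omega\big((B^2Nh\Delta)^{1/3}K^{2/3}\big)$.
\end{theorem}

Putting $h$ for $T_\star$ in \eqref{eq:CL} would give only $(BNh\Delta)^{1/3}K^{2/3}$. That smaller rate reflects the fact that cost noise has variance of order $B$ per episode, against $B^2$ for transition noise. In Theorem~\ref{thm:cost} the costs have no noise. The learner pays for travelling to the place where they can be seen. Both proofs are in Appendix~\ref{app:lb}.

\section{Basic Framework: Learning with the Option to Quit}\label{sec:base}

Fix a \emph{level} $b\ge4$ and the grid $\grid=\{b2^{-i}:1\le i\le J\}$. A \emph{run} starts at some state and lasts until the learner reaches $g$ or \emph{quits}. Quitting does not count as a step. For a penalty $\eta\in\grid$, the \emph{charge} of a run is its observed cost, plus $\eta$ for each step, plus $b$ if it ends by quitting. Section~\ref{sec:opt} explains how a quit episode is completed.

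The distance between two models is $\|c-c'\|_\infty+b\max_{s,a}\|P_{s,a}-P'_{s,a}\|_1$. For an interval $I$ of episodes, let $\Delta_c(I)$ and $\Delta_P(I)$ be the variations inside $I$. Then $\Delta_b(I)=\Delta_c(I)+b\Delta_P(I)$ bounds the distance between any two models in $I$.

\begin{alg}[$\Base(\gamma,\eta)$, for an accuracy $\gamma\in\grid$ and a penalty $\eta\in\grid$]\label{alg:base}
Let $\theta=\gamma/(20b)$ and $\beta=C_2b\iota/\theta$, where $C_2$ is a large absolute constant. Start with the table $V\equiv0$. All data are kept from run to run.
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item Split the samples of each pair into consecutive batches of sizes $1,2,4,\dots$. A completed batch $e$ has size $n_e$, mean cost $\hat c_e$ and empirical transition $\hat P_e$.
\item For the current table $V$, let $Q(s,a)=\hat c_e+3\eta+\hat P_eV-\beta/n_e$, where $e$ is the latest completed batch of $(s,a)$. Let $Q(s,a)=0$ if there is none.
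\item At state $s$, quit if $V(s)=b$. Otherwise play an action minimizing $Q(s,\cdot)$.
\item Whenever a batch is completed, update the table: while some $s$ has $V(s)+\eta\le\min\{b,\min_aQ(s,a)\}$, raise $V(s)$ by $\eta$.
\end{enumerate}
\end{alg}

\begin{lemma}\label{lem:base}
There is an absolute constant $C_1\ge32$, independent of $C_0$, such that the following holds with $D=C_1N\iota^5$. Fix a reference model and a proper policy $\pi$ in it, and let $W=\min\{b,V^\pi+4\eta T^\pi\}$. Give $\Base(\gamma,\eta)$ a sequence of runs with adaptively chosen starting states and models, each model within distance $\eta/(C_1\iota)$ of the reference. With probability at least $1-2^{-\iota}$, at every moment when at most $2^\iota$ steps have been taken:
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item $V\le W+\gamma$;
\item the total charge is at most $\sum\big(W(\textup{start})+\gamma\big)+Db^2/\gamma$, where the sum is over the runs begun so far.
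\end{enumerate}
\end{lemma}

\paragraph{Technical Highlights}
The difficulty is to bound the errors $(\hat P_e-P)V$ when $V$ depends on the batch $e$. Taking a union bound over $V$ separately for each pair costs a factor $S$. We instead write each table as a signed sum of increments over dyadic ranges of updates. Since $V$ only increases, the increments at one depth have at most $Sb/h$ entries above $h$ in total. Each increment is also nearly a martingale along the learner's path, so its truncation at $h$ accumulates variance of order $hb$ per run. The factors of $h$ cancel in Freedman's inequality. The near-martingale property requires comparing the current table with \emph{future} tables, which is legitimate because the concentration bound is uniform. See Appendix~\ref{app:base}.

\section{A Minimax Optimal Algorithm}\label{sec:opt}

Each episode is started by an auction. Its bidders are kept on a stack, with the lowest bid on top.

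\begin{alg}[Auction at level $b$ for $n\le K$ episodes]\label{alg:auction}
Start with $z=b\,2^{\lceil\frac12\log_2(Dn)\rceil}$ and write $\rho(z)=nDb^2/z$. A \emph{phase} begins with zero credit and with one default bidder on the stack, which bids $b$, always quits at once, and is never removed. In each episode:
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item Let $u$ be the top bid. Draw at most one pair $(\gamma,\eta)\in\grid^2$ with $\gamma\le u$, each with probability $\gamma/z$. If one is drawn, push a fresh $\Base(\gamma,\eta)$ with bid $u-\gamma$.
\item Every non-default bidder on the stack that is in one of its first $z/\gamma$ episodes on the stack adds its own $\gamma$ to the credit.
\item The top bidder makes a run from $\sinit$. As soon as its total charge exceeds $(\text{its bid})\times(\text{its number of runs})+Db^2/\gamma$, pop it, and quit if the run is not over.
\item If the credit is at least $132J^2\rho(z)$, halve $z$ and begin a new phase.
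\end{enumerate}
\end{alg}

Let $\ch_k$ be the auction's charge in episode $k$. Say that an interval $I$ \emph{has target} $w\le b$ if either $w=b$, or
\[
w=V_j^\star(\sinit)+4\eta_IT_j\quad\text{for some } j\in I\text{ and some }\eta_I\in\grid\text{ with }\eta_I\ge C_1\iota\Delta_b(I).
\]
The freedom to choose $j$ is what removes the maximum over episodes.

\begin{lemma}\label{lem:auction}
Fix a partition of the $n$ episodes into $L$ intervals with targets, and let $w_k$ be the target of the interval containing $k$. For every stopping time $\kappa\le n$,
\[
\E\sum_{k\le\kappa}(\ch_k-w_k)=O\big(\iota^3b\sqrt{DLn}\big).
\]
\end{lemma}

When the top bid is well above the target, a suitable new bidder lowers it for the rest of the interval. If this happens often, credit accumulates and exploration speeds up. Credit can also accumulate because bids fall below the targets, as they may in slow episodes. In that case the savings pay for the extra exploration.

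Episodes that the auction quits are completed by a second algorithm.

\begin{alg}[Finisher at level $b$]\label{alg:finisher}
Keep one copy of $\Base(b/4,\eta)$. When the auction quits, this copy makes a run from the current state. Replace the copy as soon as it quits or its total charge exceeds $b\times(\text{its number of runs})+4Db$. The replacement is a fresh copy with the next penalty in a fixed cyclic order on $\grid$. If the episode is unfinished, it starts a run immediately.
\end{alg}

Call $I$ \emph{calm at level $b$} if some $j\in I$ has $B_j\le b/4$ and $32C_1\iota\Delta_b(I)H_j\le b$.

\begin{lemma}\label{lem:finisher}
The true total cost is at most $\sum_k\ch_k$ plus $5Db$ for each copy created by the finisher. During a fixed calm interval, the expected number of copies created is at most $2J$, and the probability that the first $J$ of them are all replaced within the interval is at most $2^{-\iota}$.
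\end{lemma}

Together these lemmas give our main result. The proofs for this section are in Appendix~\ref{app:opt}.

\begin{theorem}\label{thm:main}
On every instance, Algorithms~\ref{alg:auction} and~\ref{alg:finisher} with $b=4B$ and $n=K$ satisfy
\[
\E[R_K]=\tO\big(B\sqrt{NK}+B\mu(T)+BN\nu(H)\big),
\]
where $T=(T_k)_k$ and $H=(H_k)_k$. In particular,
\[
\E[R_K]=\tO\Big((B^2N\Delta\overline T)^{1/3}K^{2/3}+B\sqrt{NK}+N\sqrt{B\Delta\overline HK}+BN\Big).
\]
\end{theorem}

Since $T_k\le H_k$ and both functionals are monotone, this matches Theorem~\ref{thm:lb} for every $\tau$ and every $K$. Note that the $K^{2/3}$ term involves only hitting times from the initial state.

\begin{corollary}\label{cor:moments}
Fix $p\in(0,1]$, $B\ge1$, $N\ge4$, $\Delta\ge4$ and $h\ge2^{1+1/p}B$. Consider the instances with $B_k\le B$, $\Delta_c+B\Delta_P\le\Delta$ and $\overline{H^p}\le h^p$. For all large $K$, their minimax expected regret is
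\[
B\Big(\frac{N\Delta h}{B}\Big)^{\frac p{2p+1}}K^{\frac{p+1}{2p+1}},
\]
up to logarithmic factors and constants depending on $p$.
\end{corollary}

Moments above the first do not improve this rate, because the constant sequence $\tau\equiv h$ already gives the rate for $p=1$. The loss below the first moment comes from not knowing \emph{which} episodes are slow. A learner told $T_k$ before episode $k$ could run our algorithm separately for each dyadic range of $T_k$. At $p=1/2$, Theorem~\ref{thm:main} would give it regret $\tO(K^{2/3})$, while the minimax rate is $K^{3/4}$.

\section{Adapting to the Average Optimal Cost}\label{sec:avg}

To average the $B_k$, we let the finisher reveal when the level is too low. The learner still knows only $K$, $B$ and $\Tmax$.

\begin{alg}[Adaptive levels]\label{alg:levels}
The levels are the numbers $4B\cdot2^{-i}\ge4$, $i=0,1,\dots$. Split the episodes into at most $\lceil K^{1/4}\rceil$ blocks of length at most $\lceil K^{3/4}\rceil$. Begin each block with a new auction and a new finisher at the lowest level. When $b<4B$ and the finisher's $J$-th copy is to be replaced, double $b$. A new finisher takes over at once, and a new auction for the rest of the block starts in the next episode.
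\end{alg}

\begin{theorem}\label{thm:avg}
On every instance, Algorithm~\ref{alg:levels} satisfies
\[
\E[R_K]=\tO\Big(\big(N\,\overline T\,(\overline{B^2}\Delta_c+\overline{B^3}\Delta_P)\big)^{1/3}K^{2/3}+BN\sqrt{1+\Delta\overline H}\;K^{5/8}\Big),
\]
where $\overline{B^p}=\frac1K\sum_kB_k^p$.
\end{theorem}

Apart from logarithms, no maximum over episodes remains in the leading term. We do not claim that the second term is optimal. The leading term is, in the following sense.

\begin{proposition}\label{prop:moments}
Let $B\ge1$, $N\ge4$, $h\ge4B$, $\alpha\in(0,1]$ and $\Lambda\ge8$. Consider instances with at most $N$ pairs, $\overline H\le2h$, $B_k\le B$ for $k\le\alpha K$, and $B_k=1$ afterwards. For all large $K$, every learner has expected regret
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item $\Omega((Nh\,\alpha B^2\Lambda)^{1/3}K^{2/3})$ on one with $\Delta_c\le\Lambda$ and $\Delta_P=0$;
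\item $\Omega((Nh\,\alpha B^3\Lambda)^{1/3}K^{2/3})$ on one with $\Delta_c=0$ and $\Delta_P\le\Lambda$.
\end{enumerate}
\end{proposition}

Taking $\alpha=B^{-p}$ keeps $\overline{B^p}\le2$. The factor $\alpha B^2$ is then unbounded if $p<2$, and $\alpha B^3$ is unbounded if $p<3$. So neither moment in Theorem~\ref{thm:avg} can be lowered. Both proofs are in Appendix~\ref{app:avg}.

\section{Conclusion}

We have found the minimax dynamic regret of SSP as a function of the distribution of hitting times, and identified the averages that replace $T_\star$ and $B_\star$. Two refinements remain open. One is a formula like \eqref{eq:rate} with separate budgets for costs and transitions, which would interpolate between \eqref{eq:CL} and Theorem~\ref{thm:cost}. The other is whether the $K^{5/8}$ term in Theorem~\ref{thm:avg} can be reduced to $\sqrt K$.

\appendix

\section{Omitted Details in Section~\ref{sec:lb}}\label{app:lb}

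All costs in this section are deterministic. We may assume that the learner has finite expected regret on every instance used. Episodes then have finite expected length, and the expected regret of an episode is the expected sum of the nonnegative gaps $c_k(s,a)+P_{k,s,a}V_k^\star-V_k^\star(s)$ along it.

Two of the constructions share a random schedule, defined from integers $1\le L\le m\le K$ and $n\ge1$. Take $L$ consecutive \emph{groups} of episodes. Each consists of $G=\lfloor K/m\rfloor$ \emph{windows} of $\ell=\lfloor m/L\rfloor$ episodes. Note that $L\ell\ge m/2$ and $G\ge K/(2m)$. Independently in each group, with probability $1/2$ nothing happens. Otherwise a pair $(i,j)\in[n]\times[G]$ is drawn uniformly, and option $i$ is \emph{good} during window $j$. All other episodes use a background model. At most $m$ episodes have a good option, and the model changes at most $2L$ times.

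When we study one group, we condition on the history before it. We write $\mathbb P_0$ and $\mathbb P_{ij}$ for the laws of the group's observations in the two cases, and $R_0$ and $R_{ij}$ for the expected regrets in the group.

\subsection{Proof of Theorem~\ref{thm:lb}}

There is one state, with a safe action of cost $1$ and $n=N-1$ slow actions of cost $B/t$, where $t\ge2B$. An action either exits to $g$ or stays.

\paragraph{Hidden windows.}
Let $\varepsilon\in(0,1/2]$. The safe action exits with probability $1/B$. A slow action exits with probability $(1-\varepsilon)/t$ in the background and $(1+\varepsilon)/t$ when it is good. In the background the safe action is optimal, with value and hitting time $B$. A good action is optimal, with value $B/(1+\varepsilon)$ and hitting time at most $t$. Also $B\Delta_P\le8BL\varepsilon/t$. We claim that, on average over the schedule,
\begin{equation}\label{eq:window}
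\varepsilon^2m^2\le2nLK\quad\Longrightarrow\quad\E[R_K]=\Omega(\varepsilon Bm).
\end{equation}
It suffices to show regret $\Omega(\varepsilon B\ell)$ in each group. This is clear if $R_0\ge\varepsilon B\ell/512$, so suppose otherwise. Let $n_{ij}$ count the uses of action $i$ in window $j$. A slow action has background gap $\varepsilon B/t$, so $R_0=(\varepsilon B/t)\sum_{ij}\E_0[n_{ij}]$. The chain rule and the Bernoulli bound $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$ give
\[
\mathrm{KL}(\mathbb P_0,\mathbb P_{ij})\le16\varepsilon^2\,\E_0[n_{ij}]/t.
\]
The hypothesis of \eqref{eq:window} implies $\varepsilon^2\ell\le4nG$. So the average divergence over $(i,j)$ is at most $16\varepsilon R_0/(BnG)\le1/8$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$.

Consider the fraction of episodes in window $j$ that exit through action $i$. Its expectation, averaged over $(i,j)$, is at most $1/n$ under $\mathbb P_0$, and hence at most $3/4$ under $\mathbb P_{ij}$. In that window, under $\mathbb P_{ij}$, every other action has gap at least $\varepsilon B/(1+\varepsilon)$ times its exit probability. So the average of $R_{ij}$ is at least $\varepsilon B\ell/6$. This proves \eqref{eq:window}.

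\paragraph{The term $BN\nu(\tau)$.}
Let $m$ attain $\nu(\tau)$, let $t=\tau_{(m)}$, and let $r=\min\{m,1+\lfloor\Delta t/(4B)\rfloor\}\ge\nu(\tau)/5$. In each of the first $r$ episodes, one independently and uniformly chosen slow action exits with probability $1/t$, and no other action exits. Afterwards only the safe action exits, with probability $1/B$. All optimal values equal $B$, the hitting times are admissible, and $B\Delta_P\le2B(r-1)/t+2\le\Delta$.

Until it exits, the learner's observations in one of these $r$ episodes do not depend on the chosen action. So it exits at any given step with probability at most $1/(nt)$. The expected length of the episode is thus at least $\sum_{i\ge0}(1-i/(nt))_+\ge nt/2$. Each step costs at least $B/t$, so the regret is at least $r(n/2-1)B=\Omega(BN\nu(\tau))$.

\paragraph{The term $B\sqrt{NK}$.}
Apply \eqref{eq:window} with $m=K$, $L=1$, $t=\tau_{(K)}$ and $\varepsilon=\min\{1/2,\sqrt{n/K}\}$. There is one window and no variation, and the regret is $\Omega(B\min\{K,\sqrt{NK}\})$. The case $K<N$ is covered by the previous term, since $\nu\ge1$.

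\paragraph{The term $B\mu(\tau)$.}
Let $m$ attain $\mu(\tau)$, and set
\[
t=\tau_{(m)},\qquad x=\Delta t/(8B),\qquad\varepsilon=\min\{1/2,(nKx/m^2)^{1/3}\}.
\]
Then $\varepsilon m=\Omega(\mu(\tau))$ and $\varepsilon^2m^2\le nKx/\varepsilon$. If $x<\varepsilon$, this gives $\mu(\tau)=O(\sqrt{NK})$, which is already covered. Otherwise let $L=\min\{m,\lfloor x/\varepsilon\rfloor\}$. Either $L=m$ or $L\ge x/(2\varepsilon)$, and in both cases the hypothesis of \eqref{eq:window} holds. Finally, $B\Delta_P\le8BL\varepsilon/t\le\Delta$. Taking the largest of the three terms proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:cost}}

Let $n=\lfloor(N-1)/3\rfloor$ and
\[
m=\Big\lfloor\Big(\frac{n\Delta hK^2}{16B}\Big)^{1/3}\Big\rfloor,\qquad t=\frac{Kh}{2m},\qquad L=\Big\lfloor\frac{\Delta t}{4B}\Big\rfloor .
\]
For large $K$ we have $1\le L\le m\le K/2$. Hence $t\ge2B$ and $L\ge\Delta Kh/(16Bm)$. This gives $m^2\le nLK$, and so $\ell\le2nG$.

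The states are $\sinit,y_1,\dots,y_n$. Every state has a safe action that costs $1$ and exits with probability $1/B$. At $\sinit$, action $i$ costs $1/2$ and moves to $y_i$ with probability $1/B$. At $y_i$, a slow action exits with probability $1/t$. It costs $2B/t$ in the background and $0$ when $i$ is good. With the remaining probability each action stays in place.

In the background, the safe action is optimal everywhere and $V^\star\equiv B$. When $i$ is good, $V^\star(y_i)=0$, $V^\star(\sinit)=B/2$, and $H_k\le B+t$. Thus $\overline H\le B+mt/K\le h$ and $\Delta_c\le4BL/t\le\Delta$.

Fix a group. In the background, action $i$ at $\sinit$ has gap $1/2$. So $R_0$ is at least $B/2$ times the expected number of entries into $\{y_1,\dots,y_n\}$. Suppose $R_0\le B\ell/8$. Then the $\mathbb P_0$-probability of entering $y_i$ during window $j$ is on average at most $\ell/(4nG)\le1/2$. This probability is the same under $\mathbb P_{ij}$, because the two laws agree until the first such entry.

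When $i$ is good, every other action at $\sinit$ has gap at least $1/2$ and leaves $\sinit$ with probability $1/B$. So an episode has regret at least $B/2$ times the probability that it does not enter $y_i$. The average of $R_{ij}$ is therefore at least $B\ell/4$. In either case the group contributes $\Omega(B\ell)$, and the total is $\Omega(Bm)$. \qed

\section{Omitted Details in Section~\ref{sec:base}}\label{app:base}

\paragraph{Notations}
Let $(c,P)$ be the reference model and $d=\eta/(C_1\iota)$. We consider only steps $t\le2^\iota$. Step $t$ plays $a_t$ at $s_t$ and moves to $s_t'$. Write $c_t,P_t$ for the reference cost and transition of its pair, and $c_e,P_e$ for those of the pair of a batch $e$. The true law of $s'_t$ is within $d/b$ of $P_t$ in $\ell_1$. So for a function whose range has length $R$,
\begin{equation}\label{eq:drift}
\text{the two laws give means within }Rd/b\text{ and variances within }R^2d/b.
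\end{equation}

Let $M$ be the power of two with $N(\iota+1)<M\le2N(\iota+1)$. It exceeds the number of batches that can be begun. Let $r=\log_2M$ and $\mathcal H=\{\eta,2\eta,4\eta,\dots,b\}$. Both $r+1$ and $|\mathcal H|$ are at most $\iota$.

We use Freedman's inequality in the following form. If $X_t\le R$ are martingale differences and $0<\lambda\le1/R$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:freedman}
\sum_{t\le n}X_t\le\lambda\sum_{t\le n}\E[X_t^2\mid\text{past}]+\frac{\ln(1/\delta)}\lambda\qquad\text{for all }n.
\end{equation}
This follows from $e^x\le1+x+x^2$ for $x\le1$ and Ville's inequality.

\subsection{A Uniform Concentration Bound}

A \emph{family} is a list of $M$ functions from states to $\{0,\eta,2\eta,3\eta,\dots\}$ that vanish at $g$ and whose pointwise sum is at most $b$. Define
\[
\sigma(P,G)=\sum_{h\in\mathcal H}\Var(P,G\wedge h)/h .
\]

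\begin{lemma}\label{lem:uniform}
Give each step a label in $[M]$ that is determined before $s_t'$ is drawn. Fix $\lambda\in(0,1]$ and a $1$-Lipschitz function $\phi$. There is $\Xi=O(bN\iota^2/\lambda)$ such that the following holds with probability at least $1-2^{-3\iota}$. Take any family, and assign to each label a member of it and a sign in $\{-1,0,1\}$. Let $G_t$ and $\epsilon_t$ be those assigned to the label of step $t$. Then for all $n$,
\[
\sum_{t\le n}\epsilon_t\big[\phi(G_t(s_t'))-P_t\phi(G_t)\big]\le\sum_{t\le n}|\epsilon_t|\big(\lambda\sigma(P_t,G_t)+3d\big)+\Xi .
\]
\end{lemma}

\begin{proof}
Write $\phi(G)=\phi(0)+\sum_{h\in\mathcal H}G^{[h]}$, where
\[
G^{[\eta]}=\phi(G\wedge\eta)-\phi(0),\qquad G^{[h]}=\phi(G\wedge h)-\phi(G\wedge\tfrac h2)\quad(h>\eta).
\]
The piece $G^{[h]}$ is a $1$-Lipschitz function of $G\wedge h$. So its range has length at most $h$, and its variance is at most that of $G\wedge h$. It vanishes wherever $G\le h/2$.

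Fix $h$. At each state, at most $2b/h$ members of a family exceed $h/2$. The $h$-pieces of a whole family are therefore determined by at most $2Sb/h$ triples (member, state, value). Each triple has at most $MS2^J\le2^{3\iota}$ possibilities. There are $(3M)^M$ assignments to labels. So the logarithm of the total number of choices is $O(Nb\iota/h+N\iota^2)$.

For each fixed choice, the variables $\epsilon_tG_t^{[h]}(s_t')$, centered under the true laws, are martingale differences bounded by $h$. Apply \eqref{eq:freedman} with parameter $\lambda/h$, and take a union bound over the choices and over $h$. By \eqref{eq:drift}, their sum is at most
\[
\sum_{t\le n}|\epsilon_t|\Big(\frac\lambda h\Var(P_t,G_t\wedge h)+\frac{hd}b\Big)+O\Big(\frac{Nb\iota+Nh\iota^2}\lambda\Big).
\]
Sum over $h$, using $\sum_hh\le2b$. Finally, centering $\phi(G_t)$ under $P_t$ instead costs at most $|\epsilon_t|d$ per step.
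\end{proof}

\subsection{Proof of Lemma~\ref{lem:base}}

\paragraph{Step 1: the good event and part (i).}
Let $f(x)=(1+3\theta)x-\theta x^2/b$ and $U=f(W)$. On $[0,b]$ we have $1+\theta\le f'\le1+3\theta\le\sqrt2$. Also $W\le U\le W+2\theta b$. Apply \eqref{eq:freedman} with parameter $\theta$ to costs and with parameter $\theta/(2b)$ to $U$, and use \eqref{eq:drift}. If $C_2$ is large, then for every completed batch $e$ and every $n$,
\begin{align}
|\hat c_e-c_e|&\le\theta c_e+2d+\beta/(2n_e),\label{eq:c}\\
(\hat P_e-P_e)U&\le(\theta/b)\Var(P_e,W)+3d+\beta/(2n_e),\label{eq:U}\\
\text{observed cost of the first $n$ steps}&\le(1+\theta)\textstyle\sum_{t\le n}c_t+2dn+\beta,\label{eq:obs}
\end{align}
outside at most $3M+1$ events of probability $2^{-3\iota}$ each.

Let $\lambda=\theta/(200\iota^2)$ and $\psi_h(x)=(h-x)_+^2/h$, which is $2$-Lipschitz on $[0,b]$. Let $m_t$ be one plus the number of batches completed before step $t$. We invoke Lemma~\ref{lem:uniform} with the labels $m_t$, for the identity and for each $\psi_h/2$, $h\in\mathcal H$. We invoke it once more for the identity, labelling each step by the batch that its sample joins. All these events hold together with probability at least $1-2^{-\iota}$. The rest of the proof is deterministic.

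We show $V\le U$ by induction over raises. If $W(s)=b$, then $U(s)\ge b\ge V(s)$. Otherwise, let $e$ be a completed batch of $(s,\pi(s))$; one must exist for $V(s)$ to be raised. The Bellman equation of $\pi$ gives $W(s)\ge c_e+4\eta+P_eW$. Also $P_eU+(\theta/b)\Var(P_e,W)=f(P_eW)$. By \eqref{eq:c}, \eqref{eq:U} and $5d\le\eta$,
\[
\hat c_e+3\eta+\hat P_eU-\beta/n_e\le(1+\theta)(c_e+4\eta)+f(P_eW)\le f(W(s))=U(s).
\]
So $Q(s,\pi(s))\le U(s)$ while $V\le U$, and a raise preserves $V\le U$. This proves (i).

\paragraph{Step 2: chaining.}
Fix a moment with $n$ steps taken, $\kappa$ runs begun and $q$ quits made. Sums over $t$ now run up to $n$. Let $0=V^1\le V^2\le\dots\le V^M$ be the successive tables, with the current one repeated to fill the list. Step $t$ uses $V^{m_t}$. For $0\le l\le r$, define
\[
F_t^l=V^{2^l\lceil m_t/2^l\rceil},\qquad G_t^l=F_t^{l+1}-F_t^l\ \ (l<r),\qquad G_t^r=V^M .
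\]
Then $F_t^0=V^{m_t}$ and $F_t^l=G_t^r-\sum_{l\le l'<r}G_t^{l'}$. For $l<r$, each $G_t^l$ is zero or one of the increments $V^{2i\cdot2^l}-V^{(2i-1)2^l}$, and these sum to at most $b$. So for each $l\le r$, all the $G_t^l$ lie in one family $\mathcal F_l$, and $G_t^l$ depends on $t$ only through $m_t$. Put
\[
\Sigma=\sum_{l\le r}\sum_t\sigma(P_t,G_t^l),\qquad\err=\lambda\Sigma+\iota(3dn+4\Xi).
\]
Lemma~\ref{lem:uniform} with the labels $m_t$ gives, for all $l$ and $h$,
\begin{equation}\label{eq:noise}
\Big|\sum_t\big(F_t^l(s_t')-P_tF_t^l\big)\Big|\le\err,\qquad
\Big|\sum_t\big(\psi_h(G_t^l(s_t'))-P_t\psi_h(G_t^l)\big)\Big|\le2\err .
\end{equation}

Let $E_t$ consist of the latest batch of $(s_t,a_t)$ completed before step $t$, if there is one, and all its later batches completed by the fixed moment. Define
\[
\xi_t=\max_{e\in E_t}\max_l|(\hat P_e-P_t)F_t^l|,\qquad
\zeta_e^l=\max_{G\in\mathcal F_l}\big(|(\hat P_e-P_e)G|-\lambda\sigma(P_e,G)-3d\big)_+ .
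\]
Use Lemma~\ref{lem:uniform} with batch labels. Give each completed batch with $\zeta_e^l>0$ its maximizing member and sign, and give all other batches the sign $0$. This yields $\sum_en_e\zeta_e^l\le\Xi$ for each $l$. Moreover,
\[
\xi_t\le\sum_l\Big(\lambda\sigma(P_t,G_t^l)+3d+\sum_{e\in E_t}\zeta_e^l\Big).
\]
If $e\in E_t$, then the sample of step $t$ lies in a batch of the same pair of size at most $2n_e$. There are fewer than $4n_e$ such steps. Therefore
\begin{equation}\label{eq:xi}
\textstyle\sum_t\xi_t\le\err .
\end{equation}

\paragraph{Step 3: future tables have little drift.}
Let $\delta_t^l=F_t^l(s_t)-P_tF_t^l$, and put
\[
\mathsf C=\textstyle\sum_tc_t,\qquad Z=\mathsf C+\eta n+b\kappa+\beta M+\err .
\]
The steps split into at most $\kappa+M$ stretches, each within one run and with constant $m_t$. So if $f_t$ takes values in $[0,b]$ and depends only on $m_t$, telescoping gives
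\begin{equation}\label{eq:tele}
\Big|\sum_t\big(f_t(s_t)-f_t(s_t')\big)\Big|\le b(\kappa+M).
\end{equation}
With \eqref{eq:noise}, this shows $|\sum_t\delta_t^l|\le Z$ for every $l$.

At step $t$ we have $V(s_t)<b$ and no raise is possible, so $Q(s_t,a_t)<V(s_t)+\eta$. By \eqref{eq:c},
\begin{equation}\label{eq:greedy}
\delta_t^0\ge(1-\theta)c_t+2\eta-2d-\xi_t-y_t,
\end{equation}
where $y_t=2\beta/n_e$ for the batch $e$ in use. At the first visit to a pair, \eqref{eq:greedy} holds with $y_t=2\beta$, because $\delta^0_t\ge-b$. A batch $e$ is in use for at most $2n_e$ steps, so $\sum_ty_t\le6\beta M$. By \eqref{eq:xi}, the negative parts of the $\delta_t^0$ sum to at most $6Z$. Hence their positive parts sum to at most $7Z$.

Next we claim that, for every $l$,
\begin{equation}\label{eq:future}
\delta_t^l\le\max\{\delta_t^0,\ 2c_t+4\eta+\xi_t\}.
\end{equation}
If $F_t^l(s_t)=F_t^0(s_t)$, then $\delta_t^l\le\delta_t^0$, because $F_t^l\ge F_t^0$. Otherwise, consider the raise that brought $V(s_t)$ to $F_t^l(s_t)$. It occurred after step $t$. At that time $Q(s_t,a_t)$ was computed from some $e\in E_t$ and from a table no larger than $F_t^l$. Thus
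\[
F_t^l(s_t)\le\hat c_e+3\eta+\hat P_eF_t^l-\beta/n_e,
\]
and \eqref{eq:c} gives \eqref{eq:future}.

So the positive parts of the $\delta_t^l$ sum to at most $11Z$, and $\sum_t|\delta_t^l|\le23Z$. It follows that
\begin{equation}\label{eq:Gdrift}
\textstyle\sum_t|G_t^l(s_t)-P_tG_t^l|\le46Z\qquad\text{for all }l\le r.
\end{equation}

\paragraph{Step 4: the variances.}
Jensen's inequality gives $P(h-G)_+\ge(h-PG)_+$. Since $G\wedge h=h-(h-G)_+$, we get
\[
\frac{\Var(P_t,G\wedge h)}h\le P_t\psi_h(G)-\psi_h(P_tG)\le P_t\psi_h(G)-\psi_h(G(s_t))+2|G(s_t)-P_tG|.
\]
Take $G=G_t^l$ and sum over $t$. By \eqref{eq:noise}, \eqref{eq:tele} and \eqref{eq:Gdrift}, the sum is at most $95Z$. Summing over $h$ and $l$ gives $\Sigma\le95\iota^2Z$, so $\lambda\Sigma\le\theta Z/2$. Substitute this into the definition of $\err$ and rearrange:
\begin{equation}\label{eq:err}
\err\le\theta(\mathsf C+\eta n+b\kappa)+6\iota dn+O(bN\iota^5/\theta).
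\end{equation}

\paragraph{Step 5: part (ii).}
Follow the value of the current table at the current state through a run. It starts at most at $U(\text{start})$, stays nonnegative, and equals $b$ at a quit. Each of the fewer than $M$ updates raises it by at most $b$. Hence
\[
\sum_t\big(V^{m_t}(s_t)-V^{m_t}(s_t')\big)\le\sum_{\text{runs}}W(\text{start})+2\theta b\kappa-bq+bM .
\]
Sum \eqref{eq:greedy} over $t$, and use this bound with \eqref{eq:noise}, \eqref{eq:xi} and \eqref{eq:err}. We obtain
\[
(1-3\theta)\mathsf C+(2\eta-2\theta\eta-14\iota d)\,n+bq\le\sum_{\text{runs}}W(\text{start})+4\theta b\kappa+O(bN\iota^5/\theta).
\]
Since $\theta\le1/40$ and $C_1\ge32$, the coefficient of $n$ is at least $\eta+2d$. Since $W\le b$, the inequality also gives $\mathsf C\le4b\kappa+O(bN\iota^5/\theta)$. By \eqref{eq:obs}, the total charge is at most
\[
(1+\theta)\mathsf C+(\eta+2d)n+bq+\beta\le\sum_{\text{runs}}W(\text{start})+20\theta b\kappa+O(bN\iota^5/\theta).
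\]
The hidden constant depends on neither $C_0$ nor $C_1$. As $20\theta b=\gamma$, this is (ii) for large enough $C_1$. \qed

\section{Omitted Details in Section~\ref{sec:opt}}\label{app:opt}

Every step is charged at least $b2^{-J}$. So a copy of $\Base$ in either algorithm takes at most $2^J(K+2^JD)+1$ steps before it is removed. This is less than $2^\iota$ for large $C_0$, so the step limit in Lemma~\ref{lem:base} never matters. When we apply that lemma on an interval, we truncate the sequence of runs at the end of the interval.

\subsection{Proof of Lemma~\ref{lem:auction}}

Only the top bidder is ever popped. So the ranges $[\text{bid},\text{bid}+\gamma)$ of the non-default bidders on the stack are disjoint subsets of $[0,b]$, and the credit grows by at most $b$ per episode. It follows that $z$ is halved only if $z\ge132J^2Db$. Hence $z\ge Jb$ always, the launch probabilities sum to at most one, and $z/\gamma$ is an integer. Define
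\[
z^\star=b\sqrt{Dn/L},\qquad\rho^\star=\rho(z^\star)=Lz^\star=b\sqrt{DLn}.
\]
The initial $z$ lies between $z^\star$ and $2\rho^\star$, and $\rho(z)\ge b$ always.

\paragraph{One phase.}
Fix a phase, condition on the history before it, and write $\rho=\rho(z)$. All sums and counts below are over the episodes $k\le\kappa$ of this phase. Let $u_k$ and $u_k^+$ be the top bids before and after the launch step. Put
\[
X=\sum_k(u_k-w_k)_+,\qquad Y=\sum_k(w_k-u_k^+)_+ .
\]
Including a forced quit, a bidder's total charge exceeds its bid times its number of runs by at most $Db^2/\gamma+2b\le2Db^2/\gamma$. Each of the $J^2$ types is launched with probability at most $\gamma/z$ per episode. Therefore
\begin{equation}\label{eq:phase}
\E\sum_k(\ch_k-w_k)\le\E X-\E Y+2J^2\rho .
\end{equation}

Call episode $k$ in interval $I$ \emph{open at scale} $\gamma\in\grid$ if $2\gamma\le u_k-w_k<4\gamma$. This forces $w_k<b$, so $\eta_I$ is defined. Call it a \emph{hit} if, in addition, the type $(\gamma,\eta_I)$ is launched. Episodes that are not open contribute at most $2nb2^{-J}\le b$ to $X$. An open episode is a hit with probability $\gamma/z$. So any predictable set of open episodes contributes to $\E X$ at most $4z$ times its expected number of hits.

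The bidder launched by a hit bids at least $w_k+\gamma$. By Lemma~\ref{lem:base}(ii), outside an event of probability $K2^{-\iota}$, no such bidder is popped within its interval. The exceptional event adds at most $4zK^22^{-\iota}\le b$ to the bounds below.

Outside that event there are at most two hits for each interval and scale. Indeed, the first keeps the top bid below $w_k+3\gamma$, and the second keeps it below $w_k+2\gamma$. Thus
\begin{equation}\label{eq:X}
\E X\le2b+8JLz .
\end{equation}

\paragraph{Phases with $z\ge z^\star$.}
Call an episode that is open at scale $\gamma$ \emph{late} if fewer than $z^\star/\gamma$ episodes of its interval remain, counting itself. Otherwise call it \emph{early}. This is predictable because the partition is fixed. Late episodes contribute at most $4JLz^\star=4J\rho^\star$ to $X$.

Outside the exceptional event, the bidder launched by an early hit earns credit at least $z^\star$, unless the phase or the auction stops within its interval. That exception concerns one interval and hence at most $2J$ hits. The total credit is at most $132J^2\rho+b\le133J^2\rho$. So there are at most $133J^2\rho/z^\star+2J$ early hits. Since $z\rho=z^\star\rho^\star$ and $z\le2\rho^\star$, we get $\E X=O(J^2\rho^\star)$.

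Also $\rho\le\rho^\star$. By \eqref{eq:phase}, each such phase contributes $O(J^2\rho^\star)$, and there are $O(\iota)$ of them.

\paragraph{Phases with $z<z^\star$.}
Now $Lz\le\rho$, so \eqref{eq:X} gives $\E X\le10J\rho$. A bidder earns at most $z$ credit. We split the bidders into three kinds.
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item Those launched in an episode with $u_k-w_k>\gamma/2$. Their expected credit is at most
$J\,\E\sum_k\sum_{\gamma<2(u_k-w_k)}\gamma\le4J\,\E X\le40J^2\rho$.
\item Those launched in the last $z/\gamma$ episodes of an interval. In expectation there is at most one per type and interval, so their expected credit is at most $J^2Lz\le J^2\rho$.
\item All others. Such a bidder earns credit only within the interval of its launch. In each episode $k$ in which it does, $[\text{bid},\text{bid}+\gamma/2]\subseteq[u_k^+,w_k]$. These ranges are disjoint, so the total credit of this kind is at most $2Y$.
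\end{enumerate}
Let $\chi$ be the probability that the phase reaches its credit threshold. Then $132J^2\rho\chi\le41J^2\rho+2\E Y$. By \eqref{eq:phase}, the phase contributes at most $33J^2\rho(1-2\chi)$.

Number these phases $i=1,2,\dots$. Let $\rho_i$ be the value of $\rho$ in phase $i$, and let $q_i$ be the probability that it is reached. Since $\rho_{i+1}=2\rho_i$, their total contribution is at most
\[
33J^2\sum_i(\rho_iq_i-\rho_{i+1}q_{i+1})\le33J^2\rho_1\le66J^2\rho^\star .
\]
Adding the two kinds of phases proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:finisher}}

A copy is charged at most $b$ times its number of runs, plus $(4D+1)b$. The total number of runs is at most the number of quits by the auction plus the number of copies. The auction has already been charged $b$ for each of its quits. This proves the first claim.

Let $j$ witness that $I$ is calm, and let $\eta$ be the largest grid value not exceeding $b/(16H_j)$. Then $\eta\ge b/(32H_j)\ge C_1\iota\Delta_b(I)$. Apply Lemma~\ref{lem:base} to a copy with this penalty created during $I$, with reference model $j$ and policy $\pi_j^\star$. Here $W\le b/2$ and $\gamma=b/4$. With probability at least $1-2^{-\iota}$, the copy neither quits nor exceeds its limit during $I$. Any $J$ consecutive copies include one with this penalty. So the number of complete cycles has a geometric tail with ratio $2^{-\iota}$, which proves the other two claims. \qed

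\subsection{Proof of Theorem~\ref{thm:main}}

We first bound the auction at any level, for use in Appendix~\ref{app:avg} as well.

\begin{lemma}\label{lem:level}
Run the auction at level $b$ on an interval $I_0$ of $n$ episodes. Let $\mu$ be the functional $\mu((T_k)_{k\in I_0})$, computed with $(b,n,\Delta_b(I_0))$ in place of $(B,K,\Delta)$. For every stopping time $\kappa$,
\[
\E\sum_{k\in I_0,\,k\le\kappa}\big(\ch_k-V_k^\star(\sinit)\big)=\tO\big(b\sqrt{Nn}+b\mu\big).
\]
\end{lemma}

\begin{proof}
Let $L=1+\lfloor\mu^2/(Nn)\rfloor$ and $v=\Delta_b(I_0)/L$. Cut the range of the cumulative variation into $L$ equal parts. This partitions $I_0$ into at most $L$ intervals $I$ with $\Delta_b(I)\le v$.

If $C_1\iota v>b/2$, use the target $b$ everywhere. Otherwise let $\eta$ be the least grid value that is at least $C_1\iota v$, and give $I$ the target
\[
\min\Big\{b,\ \min_{j\in I}\big(V_j^\star(\sinit)+4\eta T_j\big)\Big\}.
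\]
Here $\eta\le2C_1\iota v+b2^{-J}$. Since $1\le T_k\le\Tmax$, in both cases
\[
w_k-V_k^\star(\sinit)\le8C_1\iota\min\{b,vT_k\}+b/K .
\]
For $m>\mu$, the definition of $\mu$ gives $Nn\Delta_b(I_0)\,m\,T_{(m)}\le b\mu^3$, and so $vT_{(m)}\le b\mu/m$. Therefore $\sum_k\min\{b,vT_k\}\le b\mu(2+\ln n)$. Lemma~\ref{lem:auction} adds $\tO(b\sqrt{NLn})=\tO(b\sqrt{Nn}+b\mu)$.
\end{proof}

Now let $b=4B$, so that $\Delta_b([K])/b\le\Delta/B$. Lemma~\ref{lem:level} gives the first two terms of the theorem. Every single episode is calm, so by Lemma~\ref{lem:finisher} all episodes end almost surely. By the same lemma, it remains to partition $[K]$ into $\tO(\nu)$ calm intervals, where $\nu=\nu(H)$.

If $\nu=K$, use single episodes. Otherwise let $x=H_{(\lfloor\nu\rfloor+1)}$. Then $\Delta x/B\le\nu$, and at most $\nu$ episodes have $H_k>x$. Cut $[K]$ into $\tO(\nu)$ intervals with $\Delta_b(I)\le b/(32C_1\iota x)$. Those containing an episode with $H_j\le x$ are calm. The others contain at most $\nu$ episodes in total, and we split them into single episodes. This proves the first bound. The second follows from \eqref{eq:means}. \qed

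\subsection{Proof of Corollary~\ref{cor:moments}}

Let $m^\star=K(N\Delta h/(BK))^{p/(2p+1)}$, so that the claimed rate is $Bm^\star$. The moment bound gives $H_{(m)}\le h(K/m)^{1/p}$, and we may take $\Tmax=hK^{1/p}$. The function
\[
m\mapsto\big(NK\Delta\,m\,h(K/m)^{1/p}/B\big)^{1/3}
\]
is nonincreasing and has the fixed point $m^\star$. Hence $\mu(H)\le m^\star$. In the same way, $\nu(H)=O(K^{1/(1+p)})$ with the other parameters fixed. Both $1/2$ and $1/(1+p)$ are less than $(p+1)/(2p+1)$, so Theorem~\ref{thm:main} gives the upper bound.

For the lower bound, let $m=\lfloor m^\star\rfloor$. Apply Theorem~\ref{thm:lb} with $m$ entries of $\tau$ equal to $h(K/(2m))^{1/p}$ and the others equal to $2B$. For large $K$ this is admissible, $\overline{\tau^p}\le h^p$, and $\mu(\tau)\ge2^{-1/(3p)}m$. \qed

\section{Omitted Details in Section~\ref{sec:avg}}\label{app:avg}

\subsection{Proof of Theorem~\ref{thm:avg}}

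We account for costs as in Lemma~\ref{lem:finisher}. A run that a new finisher takes over is the first run of a copy, so the allowance of $5Db$ per copy covers it.

Consider first the finisher copies at the top level $4B$. Refine the calm partition from the proof of Theorem~\ref{thm:main} at the block boundaries. This bounds their expected allowance by $\tO(BN(K^{1/4}+\nu(H)))$, which by \eqref{eq:means} is within the second term of the theorem.

Every lower level uses at most $J$ copies per block. Condition on the history when the level $b$ is reached in a block $I$, and again when its auction starts. By Lemma~\ref{lem:level} and \eqref{eq:means}, the remaining contribution of this level is $\tO(b\sqrt{N|I|}+bN+A_I(b))$, where
\[
A_I(b)=\min\Big\{b|I|,\ \Big(Nb^2\big(\Delta_c(I)+b\Delta_P(I)\big)\,|I|\sum_{k\in I}T_k\Big)^{1/3}\Big\}.
\]
Over all levels and blocks, the first two terms sum to $\tO(BNK^{5/8})$. Since $A_I(2b)\ge2^{2/3}A_I(b)$, the sum of $A_I$ over the levels up to $b$ is $O(A_I(b))$.

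Let $\overline B_I$ and $\overline H_I$ be the means of $B_k$ and $H_k$ over $I$, and let $v_I=\Delta_c(I)+\Delta_P(I)$. Call $I$ \emph{regular} if $96C_1\iota v_I\overline H_I\le1$.

\paragraph{Regular blocks.}
By Markov's inequality, some $j\in I$ has $B_j\le3\overline B_I$ and $H_j\le3\overline H_I$. Let $b_I$ be the lowest level that is at least $4B_j$, so that $b_I\le24\overline B_I$. Since $\Delta_b(I)\le bv_I$, the block is calm at level $b_I$. By Lemma~\ref{lem:finisher}, higher levels are reached with probability at most $2^{-\iota}$. Over all blocks they contribute $\tO(2^{-\iota}BK)=\tO(B)$.

By Jensen's inequality, $|I|\,b_I^{\,p}=O(\sum_{k\in I}B_k^p)$ for $p=2,3$. H\"older's inequality with three factors then gives
\[
\sum_{I\text{ regular}}A_I(b_I)=O\Big(\Big(N\sum_kT_k\cdot\Big(\Delta_c\sum_kB_k^2+\Delta_P\sum_kB_k^3\Big)\Big)^{1/3}\Big),
\]
which is the leading term.

\paragraph{Other blocks.}
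These satisfy $|I|\le96C_1\iota v_I\sum_{k\in I}H_k$ and $|I|\le\lceil K^{3/4}\rceil$. Take the geometric mean of the two bounds and apply Cauchy--Schwarz, with $\sum_Iv_I\le\Delta$. Their total length is then $K'=\tO(K^{7/8}(\Delta\overline H)^{1/2})$. By H\"older's inequality and $\overline T\le\overline H$,
\[
\sum_{I\text{ not regular}}A_I(4B)=O\big((NB^2\Delta K'K\overline T)^{1/3}\big)=\tO\big((NB^2)^{1/3}(\Delta\overline H)^{1/2}K^{5/8}\big).
\]
This completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:moments}}

Use a hard instance with mean hitting time at most $h/\alpha$ on the first $\lfloor\alpha K\rfloor$ episodes.

For (i), take it from Theorem~\ref{thm:cost} with $\Delta=\Lambda/2$, and afterwards set all costs to zero. This adds at most $1$ to $\Delta_c$. The safe policy is then optimal, with hitting time $B$.

For (ii), take it from the proof of Corollary~\ref{cor:moments} with $p=1$ and $\Delta=B\Lambda/2$. Only its transitions change. Afterwards let every action lead directly to $g$, which adds at most $2$ to $\Delta_P$.

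In both cases the later episodes have $B_k=1$, $H_k\le B$ and nonnegative expected regret, so $\overline H\le2h$. The regret is
\[
\Omega\big((B^2N\Delta\,h/\alpha)^{1/3}(\alpha K)^{2/3}\big)=\Omega\big((Nh\,\alpha B^2\Delta)^{1/3}K^{2/3}\big).
\]
Substituting the two values of $\Delta$ proves both claims. \qed

\end{document}
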